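# Simple Matches Are Reachable Sets: A Short Proof of the Structure Theory of Subspace Match

Claude

*Autonomous unpublished manuscript*

## Abstract

Subspace match compares two neural networks by asking which groups of their neurons approximately span each other. Wang et al. (2018) showed that every match decomposes into simple matches. They also showed that, under independence and stability assumptions, each neuron has at most one minimal match and all simple matches can be found in polynomial time. We give a shorter proof of this characterization. Draw an arc from $v$ to $u$ when the other network cannot approximate neuron $v$ without its neuron $u$. One comparison of angles shows that the minimal match of $v$, if it exists, is the set reachable from $v$. This settles the exact case, the approximate case and the computation together. It also lowers the required stability factor from $1+2/\sin\theta$ to $1/\sin(\theta/2)$, which is optimal.

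## 1 Introduction

Two networks trained on the same task may encode the same information in different neurons. Which groups of neurons then correspond, and how can the smallest such groups be found?

Wang et al. (2018) answered these questions in the subspace match model. They do not label one theorem as the main one, so we take as our target their whole characterization of simple matches. It has three parts.

- **General matches** (their Theorems 5 and 10). Every match is a union of simple matches, and the simple matches are the $v$-minimal matches.
- **Exact matches** (their Theorem 8). Under linear independence, the simple exact matches are the $v$-minimum matches.
- **Approximate matches** (their final theorem, Theorem 14). Under $\theta$-strong linear independence and $(\epsilon,1+2/\sin\theta)$-stability, each neuron $v$ has at most one $v$-minimal match. Their enumeration algorithm then finds all simple matches in polynomial time.

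Johnson (2019) later questioned the model as a measure of similarity, but we know of no later proof of the last two parts. The original proofs are indirect. They establish closure under intersection twice, once for exact matches and once for approximate ones. The second argument subtracts two linear expansions and estimates the pieces over three index sets. A minimum match is then obtained as the intersection of possibly exponentially many matches. Computing it takes nested search procedures, each with its own correctness proof.

We write the minimum match down at the start, as a reachable set in an explicit graph. No intersection lemma is needed, the exact case needs no separate argument, and the description is itself the algorithm.

The gain lies in the last two parts. For the first part alone, which includes the Decomposition Theorem, **we do not improve on the simplest known proof**. Our short argument avoids the induction of Wang et al., but it is the standard argument on atoms of a union-closed family (see Doignon and Falmagne, 2015, Section 4). It is also essentially contained in the proof of Theorem 10 of Wang et al.

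Our other tools have precedents too. Birkhoff (1937) showed that families closed under union and intersection are described by preorders, so the results of Wang et al. already imply that some suitable graph exists. Testing a least-squares fit with one vector left out is the basic step of backward elimination (Couvreur and Bresler, 2000; Ament and Gomes, 2021). Projecting out a common subspace and applying the triangle inequality for angles is a known device; see Güntürk and Thao (2019, Proposition 2.2). Using stability to absorb a constant-factor loss is the idea of Wang et al.

This note makes three contributions.

1. We derive the exact and approximate characterizations from one lemma about a single neuron.
2. We find all simple matches by leave-one-out tests and graph search.
3. We weaken both assumptions of the approximate case and show that the new stability factor cannot be lowered.

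Section 2 fixes the model, Section 3 states the structure theorems, Section 4 gives the algorithm, and Section 5 concludes. All proofs are in the appendices. They use no result from the works cited.

## 2 Preliminaries

Let $\mathcal X$ and $\mathcal Y$ be disjoint finite sets of neurons, one from each network. Put $V=\mathcal X\cup\mathcal Y$ and $n=|V|\ge1$. Each neuron $v$ has an activation vector $\mathbf z_v\in\mathbb R^d$, and norms are Euclidean. For $A\subseteq V$ write
$$\langle A\rangle=\operatorname{span}\{\mathbf z_u:u\in A\},\qquad \langle\emptyset\rangle=\{\mathbf 0\}.$$
Let $O_v$ be the side opposite to $v$: it is $\mathcal Y$ if $v\in\mathcal X$, and $\mathcal X$ if $v\in\mathcal Y$. Fix $\epsilon\in[0,1)$.

**Definition 1 (Cover and Match).** A *cover* of $v$ is a set $A\subseteq O_v$ with $\operatorname{dist}(\mathbf z_v,\langle A\rangle)\le\epsilon|\mathbf z_v|$. A set $M\subseteq V$ is a *match* if it contains a cover of each of its members. When $\epsilon=0$, matches are called *exact*.

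A cover remains a cover when enlarged within $O_v$. Hence $M$ is a match precisely when $(M\cap\mathcal X,M\cap\mathcal Y)$ is an $\epsilon$-approximate match in the sense of Wang et al. The union of all matches satisfies Definition 1 and is called the *maximum match*.

**Definition 2 (Simple, Minimal and Minimum Match).** A match is *simple* if it is non-empty and is not a union of matches properly contained in it. A match containing $v$ is *$v$-minimal* if no match properly contained in it contains $v$. It is *$v$-minimum* if it lies inside every match containing $v$. We write $N_v$ for the number of $v$-minimal matches.

## 3 A Reachability Theory of Subspace Match

We start with the part that needs no assumption on the vectors.

**Theorem 3 (Decomposition Theorem).** *Every match is a union of simple matches. A match is simple if and only if it is $v$-minimal for some $v$.*

To identify the minimal matches, we record which neurons each neuron cannot do without.

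**Definition 4 (Dependency Graph).** For $v\in V$ let
$$D(v)=\{u\in O_v:\ O_v\setminus\{u\}\text{ is not a cover of }v\}.$$
The *dependency graph* has an arc $v\to u$ for each $u\in D(v)$. Let $R(v)$ be the set of neurons reachable from $v$, including $v$ itself.

### 3.1 Structure of Exact Matches

Suppose $\epsilon=0$ and the vectors on each side are linearly independent. If $v$ has a cover, then $D(v)$ is the set of neurons that occur in the expansion of $\mathbf z_v$ over the opposite side. Thus $R(v)$ is obtained by expanding $v$, then the neurons that occur, and so on.

**Theorem 5.** *Let $\epsilon=0$, and let the vectors on each side be linearly independent. For every $v$ in the maximum match, $R(v)$ is the $v$-minimum match. These sets are exactly the simple matches.*

### 3.2 Structure of Approximate Matches

The same description holds for $\epsilon>0$ under two conditions.

**Definition 6 (Separation and Stability).** For $\theta\in(0,\pi/2]$, the vectors are *$\theta$-separated* if
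$$\operatorname{dist}(\mathbf z_u,\langle L\setminus\{u\}\rangle)\ge|\mathbf z_u|\sin\theta\qquad\text{for all }L\in\{\mathcal X,\mathcal Y\},\ u\in L.$$
For $\lambda>1$, they are *$(\epsilon,\lambda)$-stable* if
$$\operatorname{dist}(\mathbf z_v,\langle A\rangle)\notin\big(\epsilon|\mathbf z_v|,\ \lambda\epsilon|\mathbf z_v|\big]\qquad\text{for all }v\in V,\ A\subseteq O_v.$$

**Theorem 7 (Reachability Theorem).** *Suppose the vectors are $\theta$-separated and $(\epsilon,1/\sin(\theta/2))$-stable. A neuron $v$ lies in some match if and only if every neuron of $R(v)$ has a cover. In that case $R(v)$ is the $v$-minimum match. Consequently $N_v\le1$ for all $v$, and the simple matches are exactly the sets $R(v)$ whose members all have covers.*

**Remark 1.** The assumptions of Wang et al. imply ours. Their $\theta$-strong linear independence requires non-zero vectors, and an angle of at least $\theta$ between the spans of any two disjoint non-empty subsets of one side. Separation uses only the pairs $\{u\}$ and $L\setminus\{u\}$, and is automatic when $|L|=1$. Their definition of stability is the one above, and their excluded interval contains ours because
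$$\frac1{\sin(\theta/2)}=\frac{2\cos(\theta/2)}{\sin\theta}<1+\frac2{\sin\theta}.$$
Appendix C shows that no factor smaller than ours suffices.

## 4 Algorithms

Theorem 7 translates directly into a procedure.

**Algorithm 1** (all simple matches)

1. For each $v$, mark $v$ if $O_v$ is not a cover of $v$.
2. For each $v$ and each $u\in O_v$, draw $v\to u$ if $O_v\setminus\{u\}$ is not a cover of $v$.
3. Output the distinct sets $R(v)$ that contain no marked neuron.

**Theorem 8.** *Under the assumptions of Theorem 7, Algorithm 1 outputs exactly the simple matches. It uses $n+2|\mathcal X||\mathcal Y|$ cover tests and $n$ graph searches, and so runs in polynomial time.*

Theorem 14 of Wang et al. also makes a claim about their own procedure `all_min_match`. Algorithm 1 makes that procedure unnecessary here, but we verify the claim so that every clause of their theorem is proved. The procedure is recalled in Appendix B.

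**Corollary 9.** *Under the same assumptions, `all_min_match` finds all $v$-minimal matches in polynomial time. Running it for every $v$ yields all simple matches.*

## 5 Conclusion

Under separation and stability, a neuron that has a cover has a least one, and leave-one-out tests reveal it. Uniqueness of minimal matches, their explicit form and their computation all follow by tracing these least covers through a graph.

## References

S. Ament and C. Gomes. On the optimality of backward regression: sparse recovery and subset selection. *ICASSP*, 2021. arXiv:2106.03235.

G. Birkhoff. Rings of sets. *Duke Mathematical Journal*, 3:443–454, 1937.

C. Couvreur and Y. Bresler. On the optimality of the backward greedy algorithm for the subset selection problem. *SIAM Journal on Matrix Analysis and Applications*, 21(3):797–808, 2000.

J.-P. Doignon and J.-C. Falmagne. Knowledge spaces and learning spaces. arXiv:1511.06757, 2015.

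C. S. Güntürk and N. T. Thao. Unrestricted iterations of relaxed projections in Hilbert space: regularity, absolute convergence, and statistics of displacements. arXiv:1901.07516, 2019.

J. Johnson. Subspace match probably does not accurately assess the similarity of learned representations. arXiv:1901.00884, 2019.

L. Wang, L. Hu, J. Gu, Y. Wu, Z. Hu, K. He and J. Hopcroft. Towards understanding learning representations: to what extent do different neural networks learn the same representation. *NeurIPS*, 2018. arXiv:1810.11750.

## A Omitted Proofs in Section 3

**Proof of Theorem 3.** If a $v$-minimal match is a union of matches, one of them contains $v$ and therefore equals it. So $v$-minimal matches are simple.

Given a match $M$, choose for each $v\in M$ a smallest match $M_v$ with $v\in M_v\subseteq M$. Each $M_v$ is $v$-minimal, and $M=\bigcup_{v\in M}M_v$ is the required decomposition. If $M$ is simple, it equals one of the $M_v$. ∎

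The next lemma contains all the geometry.

**Lemma 10 (Least Cover Lemma).** *Under the assumptions of Theorem 7, if $v$ has a cover, then $D(v)$ is a cover of $v$ and lies in every cover of $v$.*

*Proof.* If a cover omits $u\in O_v$, then $O_v\setminus\{u\}$ is a cover, so $u\notin D(v)$. Thus every cover contains $D(v)$.

Let $A$ be a smallest cover, and suppose that some $u\in A$ is not in $D(v)$. Put
$$W=\langle A\setminus\{u\}\rangle\ \subseteq\ H=\langle O_v\setminus\{u\}\rangle .$$
Let $\mathbf p$ and $\mathbf q$ be the components of $\mathbf z_v$ and $\mathbf z_u$ orthogonal to $W$, so that $\langle A\rangle=W\oplus\mathbb R\mathbf q$. Both $A$ and $O_v\setminus\{u\}$ are covers, which gives
$$\operatorname{dist}(\mathbf p,\mathbb R\mathbf q)=\operatorname{dist}(\mathbf z_v,\langle A\rangle)\le\epsilon|\mathbf z_v|,\qquad
\operatorname{dist}(\mathbf p,H)=\operatorname{dist}(\mathbf z_v,H)\le\epsilon|\mathbf z_v|.$$
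The set $A\setminus\{u\}$ is not a cover, and $|\mathbf p|=\operatorname{dist}(\mathbf z_v,W)$. Stability therefore gives
$$\epsilon|\mathbf z_v|<|\mathbf p|\sin(\theta/2).$$

Hence the orthogonal projections of $\mathbf p$ onto $\mathbb R\mathbf q$ and onto $H$ are non-zero, and each makes an angle less than $\theta/2$ with $\mathbf p$. By the triangle inequality for angles, the line $\mathbb R\mathbf q$ makes an angle less than $\theta\le\pi/2$ with $H$. Thus
$$\operatorname{dist}(\mathbf z_u,H)=\operatorname{dist}(\mathbf q,H)<|\mathbf q|\sin\theta\le|\mathbf z_u|\sin\theta,$$
contrary to separation. So $A=D(v)$. ∎

**Proof of Theorem 7.** Let $M$ be a match containing $v$. For each $w\in M$, it contains a cover of $w$, and hence contains $D(w)$. No arc leaves $M$, so $R(v)\subseteq M$. In particular, every neuron of $R(v)$ has a cover.

Conversely, suppose every $w\in R(v)$ has a cover. By Lemma 10, the set $D(w)\subseteq R(v)$ is a cover of $w$. So $R(v)$ is a match, and by the first paragraph it is the $v$-minimum match. It is then the only $v$-minimal match, while a neuron in no match has $N_v=0$. Theorem 3 now gives the description of the simple matches. ∎

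**Proof of Theorem 5.** By linear independence, the finitely many ratios $\operatorname{dist}(\mathbf z_u,\langle L\setminus\{u\}\rangle)/|\mathbf z_u|$ lie in $(0,1]$. Take $\sin\theta$ to be the smallest. Stability holds because the excluded interval is empty when $\epsilon=0$. Apply Theorem 7. ∎

## B Omitted Proofs in Section 4

**Proof of Theorem 8.** A neuron is marked exactly when it has no cover, so the output is correct by Theorem 7. Steps 1 and 2 make $n$ and $2|\mathcal X||\mathcal Y|$ tests, and Step 3 makes $n$ searches. Each test computes one squared least-squares residual, which takes polynomial time by Gaussian elimination. ∎

For Corollary 9 we recall the three procedures of Wang et al.

- `max_match`$(U)$ starts from $U$. While some remaining neuron has no cover among the remaining neurons, it deletes one such neuron.
- `min_match`$(U,v)$ sets $M$ to `max_match`$(U)$ and fails if $v\notin M$. Otherwise it visits each neuron $u$ still in $M$ once, and replaces $M$ by `max_match`$(M\setminus\{u\})$ whenever that set contains $v$. It returns $M$.
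- `all_min_match`$(v)$ keeps a list $S_1,\dots,S_k$, initially empty. It tries `min_match`$(V\setminus\{u_1,\dots,u_k\},v)$ for the tuples with $u_i\in S_i$. On a success it appends the result and starts a new round. When all tuples fail, it returns the list.

The first item is the intended form of their Algorithm 1. The printed pseudocode has the threshold $\epsilon$ in place of $\epsilon|\mathbf z_v|$, and it stops without scanning $\mathcal Y$ if the first scan of $\mathcal X$ deletes nothing. We follow their definition of a match and the stopping rule in their prose.

**Proof of Corollary 9.** The output of `max_match`$(U)$ is a match. It contains every match $M\subseteq U$, since no member of $M$ can be deleted while all of $M$ remains. If $v$ lies in no match, the first call to `min_match` fails, and the empty list is correctly returned.

Otherwise, Theorem 7 shows that `max_match`$(U)$ contains $v$ exactly when $R(v)\subseteq U$. So `min_match`$(V,v)$ keeps $R(v)$ and discards every other neuron. Each call in the next round omits a member of $R(v)$ and fails. The output is therefore the single match $R(v)$.

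There are at most $2n+1$ calls to `max_match`, each making $O(n^2)$ cover tests. The claim about simple matches follows from Theorem 3. ∎

## C An Instance at the Stability Threshold

**Lemma 11.** *For every $\theta\in(0,\pi/2]$ there are an $\epsilon\in(0,1)$ and a $\theta$-strongly linearly independent instance that is $(\epsilon,\lambda)$-stable for all $1<\lambda<1/\sin(\theta/2)$ and has a neuron with two minimal matches.*

*Proof.* Take $\mathcal X=\{x\}$, $\mathcal Y=\{y_+,y_-\}$ and $\epsilon=\sin(\theta/2)$, with
$$\mathbf z_x=(1,0),\qquad \mathbf z_{y_\pm}=\big(\cos(\theta/2),\ \pm\sin(\theta/2)\big).$$
These are unit vectors, and the two lines on the side $\mathcal Y$ meet at angle $\theta$. So both sides are $\theta$-strongly linearly independent.

Every distance $\operatorname{dist}(\mathbf z_v,\langle A\rangle)$ with $A\subseteq O_v$ is $0$, $\epsilon$ or $1$. Hence stability holds whenever $\lambda\epsilon<1$.

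The sets $\{x,y_+\}$ and $\{x,y_-\}$ are matches and $\{x\}$ is not, so both are $x$-minimal. ∎
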